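# A faster approximation scheme for capacitated assortment and price optimization with disjoint consideration sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider capacitated assortment and price optimization under the multinomial logit model with $L$ disjoint consideration sets, $n$ products, $m$ price levels and integer capacity $c$. Suppose that integer $(\min,+)$-convolution can be computed with exponent $\rho\in[3/2,2]$. We give a randomized scheme that always respects the capacity, is $(1-\varepsilon)$-optimal with high probability, and runs in time $\tilde O(nm+L\varepsilon^{-(3+\rho)/2})$, where $\tilde O$ hides powers of $\log(nmc/\varepsilon)$. The known value $\rho=1.834$ gives $\tilde O(nm+L\varepsilon^{-2.417})$. We also show that any bound of this form with exponent below $5/2$ implies a truly subquadratic convolution algorithm, already for two segments and fixed prices.

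**Keywords:** Assortment optimization; Price optimization; Disjoint consideration set; Approximation scheme; $(\min,+)$-convolution

## 1. Introduction and related literature

A retailer often serves groups of customers who shop for unrelated products. In an appliance store, a customer who needs a refrigerator will not buy a washing machine instead, yet both kinds of products occupy the same floor. The retailer must decide which products to display, and at which prices, to maximize expected revenue within the available space. This is the Capacitated Assortment and Price Optimization Problem (CAPOP) under the multinomial logit model with disjoint consideration sets (MNLD).

Chen and Jiang [8] introduce the problem and show that it is NP-hard. They give an approximation scheme, which is exact when the weights are identical. Their dynamic program visits every integer capacity up to $c$, so its size depends on $c$ and not on $\log c$. Mittal and Schulz [15] and Désir, Goyal and Zhang [10] obtain fully polynomial-time approximation schemes for a fixed number of ratios or customer segments. Feldman and Topaloglu [12] treat nested consideration sets, and Segev [17] treats the nested logit model.

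For the knapsack problem, Chen, Lian, Mao and Zhang [6] and Mao [14] reach time $\tilde O(n+\varepsilon^{-2})$. Recently, Alman and Vassilevska Williams [2] showed that $(\min,+)$-convolution has an exponent $\rho<2$, and an algorithm of Liu, as reported in [19], attains $\rho=1.834$. Chen et al. [7] turn such an exponent into an $\tilde O(n+\varepsilon^{-\rho})$ knapsack scheme. Calling that scheme for each of $\tilde O(1/\varepsilon)$ revenue targets in each segment approximates the CAPOP in time
$$\tilde O(nm+n/\varepsilon+L\varepsilon^{-2.834}).$$
This is the best bound we can derive directly from the literature.

In this paper, we share the work among the revenue targets. Our contributions are as follows.

(a) For any convolution exponent $\rho\in[3/2,2]$, we give a randomized scheme with running time $\tilde O(nm+L\varepsilon^{-(3+\rho)/2})$. With Liu's algorithm this is $\tilde O(nm+L\varepsilon^{-2.417})$ (Theorem 2).

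(b) We show that time $\tilde O(nm+\varepsilon^{-\sigma})$ for two segments, with $\sigma\ge3/2$, gives exponent $4\sigma/5$ for the decision form of convolution (Theorem 1). Fast convolution is therefore unavoidable below the exponent $5/2$.

The main new step is a procedure that merges two lists of partial assortments for all revenue targets at once. The other tools are known: the linearization of the revenue [8,13], color coding [4], the Shapley–Folkman argument [18], and the approximation of a convex function by tangents chosen by abscissa or by slope [16].

## 2. Modeling framework

The $n$ products are divided into nonempty consideration sets $N_1,\dots,N_L$, and a customer belongs to segment $l$ with probability $\alpha^l>0$. Product $i$ has an integer weight $1\le w_i\le c$. At price level $j\in\{1,\dots,m\}$ it has price $p_{ij}>0$ and utility $v_{ij}>0$. We call $(i,j)$ an *offer*. An assortment $S$ is a set of offers with at most one per product. Its weight is $w(S)$, and $S_l$ is its part in $N_l$. The problem is
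$$\mathrm{OPT}=\max_{w(S)\le c}\ \sum_{l=1}^L\alpha^lR(S_l),\qquad R(S_l)=\frac{\sum_{(i,j)\in S_l}p_{ij}v_{ij}}{1+\sum_{(i,j)\in S_l}v_{ij}}.$$
We count arithmetic operations, including rounding, and $\tilde O$ hides powers of $\log(nmc/\varepsilon)$.

The $(\min,+)$-convolution of sequences $f_1,f_2$ has entries $\min_{i+j=e}\{f_1(i)+f_2(j)\}$. We call $\rho$ a *convolution exponent* if, for length $u$ and $b$-bit integer entries, all entries can be computed deterministically in time $u^\rho(b+\log u)^{O(1)}$. Minimizing indices are recovered by appending the index to the low-order bits. Enumeration gives $\rho=2$. Liu's algorithm gives $\rho=1.834$; see [19, Section 1.1 and Lemma 3.9].

The decision form of convolution is the *negative-triple problem*. Given integer sequences $f_1,f_2,f_3$ indexed by $0,\dots,u-1$, it asks whether $f_1(i)+f_2(j)+f_3(i+j)<0$ for some $i,j$. A truly subquadratic algorithm for it yields one for convolution [9]. The usual reductions place one such instance in a knapsack problem. Two customer segments have room for $\sqrt u$ of them.

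**Theorem 1.** *Let $\sigma\ge3/2$. Suppose that the CAPOP with $L=2$ and $m=1$ has a $(1-\varepsilon)$-approximation scheme with running time $\tilde O(n+\varepsilon^{-\sigma})$. Then the negative-triple problem with length $u_0$ and polynomially bounded entries can be solved in time $\tilde O(u_0^{4\sigma/5})$, with randomization if the scheme uses it.*

**Proof.** Let $k=\lceil u_0^{2/5}\rceil$ and $u=k^2$. Cut the ranges of $i$ and $j$ into blocks of length $\lfloor u/2\rfloor$. Each of the $O(k)$ pairs of blocks gives an instance of length $u$, after padding with large entries. It thus suffices to decide whether any of $k$ instances of length $u$ has a negative triple.

Number the instances $k+1,\dots,2k$, and let $U$ bound the absolute values of their entries. For $k<t\le2k$ put
$$Q=3U+1,\qquad \gamma=\frac1{100u},\qquad \theta_t=50+\frac tk,\qquad W_t=Q(102u-3t^2)-1 .$$

Segment 1 has one product for each entry of each instance. Position $i$ of $f_1$, $f_2$ or $f_3$ receives the label $e=i$, $3u+i$ or $9u-i$, respectively. Three labels sum to $12u$ exactly when they belong to entries $f_1(i),f_2(j),f_3(i+j)$. An entry of instance $s$ with value $f$ and label $e$ has weight $Q(30u+e-s^2)+f$. Its price $p$ and utility $v$ are defined by the identity
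$$g(\theta):=v(p\theta-1)=\tfrac13+\gamma\bigl(e-4u+2s(k(\theta-50)-s)\bigr).$$
Comparing coefficients gives $0.6\le v\le2$ and $0<p<0.1$. Moreover,
$$g(\theta_t)=\tfrac13+\gamma\bigl(e-s^2-4u+t^2-(t-s)^2\bigr)\le\tfrac13+0.07. \tag{1}$$

Consider a set of these products with weight at most $W_t$. It has at most three members, and $\sum g(\theta_t)\le1-\gamma$ if it has fewer than three. If it has three, the weight bound forces $\sum(e-s^2)\le12u-3t^2$. By (1), we again have $\sum g(\theta_t)\le1-\gamma$, unless all three have $s=t$ and $\sum e=12u$. In that case $\sum g(\theta_t)=1$, and the weight bound holds exactly when the triple is negative.

Set $c=204uQ$ and $\alpha^1=\alpha^2=1/2$. For each $t$, segment 2 has a product with weight $c-W_t>c/2$, utility $1$ and price $2(1-1/\theta_t)$. At most one of these fits.

A negative triple in instance $t$ has $R=1/\theta_t$, so in this case $\mathrm{OPT}\ge1/2$. Suppose instead that there is no negative triple. An assortment with no product of segment 2 earns less than $0.05$. An assortment with product $t$ has $R(S_1)\le(1-\gamma/7)/\theta_t$, so it earns at most $\frac12(1-\frac1{36400u})$. One call with $\varepsilon=1/(40000u)$ separates the two cases, in time $\tilde O(u^{3/2}+u^\sigma)=\tilde O(u_0^{4\sigma/5})$. ∎

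## 3. Solution approach

Fix a convolution exponent $\rho\in[3/2,2]$ and put $\sigma=(3+\rho)/2\ge9/4$. As in [8], we first determine the trade-off between space and revenue in each segment, and then divide the capacity among the segments.

### 3.1. Assortments as lines

Associate with each offer the line $g_{ij}(\theta)=v_{ij}(p_{ij}\theta-1)$. For an assortment $S$ within one segment, let $g_S$ be the sum of its lines. The following is a form of [8, Lemma 2].

**Lemma 1.** *For $\theta>0$, we have $R(S)\ge1/\theta$ if and only if $g_S(\theta)\ge1$. If $g_S(\theta)\ge1-\varepsilon$, then $R(S)\ge(1-\varepsilon)/\theta$.*

**Proof.** If $V$ is the total utility of $S$, then $\theta R(S)=(g_S(\theta)+V)/(1+V)$. ∎

A *record* $y$ consists of a line $y(\cdot)$, with slope $y'$, and an integer weight $w(y)\ge0$. Records are added componentwise, and $A+B$ is the set of all sums from two lists $A$ and $B$. A record is *$H$-bounded* if $|y(0)|\le H$ and $0\le y'\le H$.

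We will repeatedly replace $A+B$ by a short sublist. To keep the errors from accumulating, we separate the worst-case error from the mean error. A list $Y$ is a *$(\Delta,\eta)$-cover* of $X$ if, for every $z\in X$ and $\theta\in[0,1]$, there is a finitely supported random pair $(y,x)\in Y\times\mathbb R$ with
$$x\le y(\theta),\qquad |x-z(\theta)|\le\Delta,\qquad \mathbb E\,w(y)\le w(z),\qquad \mathbb E\,x\ge z(\theta)-\eta .$$

**Lemma 2.** *For finitely many indices $i$, let $Y_i$ be a $(\Delta,\eta_i)$-cover of $X_i$ and let $z_i\in X_i$. For every $\theta\in[0,1]$ there are $y_i\in Y_i$ with*
$$\sum_iw(y_i)\le\sum_iw(z_i),\qquad \sum_iy_i(\theta)\ge\sum_iz_i(\theta)-2\Delta-\sum_i\eta_i .$$

**Proof.** Keep the supports of the random pairs and treat their probabilities as variables. Maximize the sum of the means of $x$, subject to total mean weight at most $\sum_iw(z_i)$. The optimum is at least $\sum_i(z_i(\theta)-\eta_i)$. In a basic optimal solution, at most one index is fractional, and it uses two pairs. Choosing the lighter pair loses at most $2\Delta$. ∎

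### 3.2. Merging two lists

In this subsection, $H,q\ge1$ are powers of two, polynomially bounded in $n/\varepsilon$. The lists $A$ and $B$ consist of $H$-bounded records of weight at most $W=nc$, and each contains the zero record. All coefficients are dyadic rationals with $O(\log(n/\varepsilon))$ bits. We construct an $(O(1),O(1/q))$-cover of $A+B$.

The construction rests on one observation. A convex function on $[0,1]$ is approximated within $1/q$ by its tangents at the multiples of $1/T$, together with its tangents whose slopes are multiples of $T/q$. Tangents of the first kind can be computed for all budgets together by convolution. Tangents of the second kind are computed one by one. The parameter $T$ balances the two costs.

**Notation.** For $X\in\{A,B\}$, real $t$ and integer $b\ge0$, let
$$F_X(t,b)=\max\{y(t):y\in X,\ w(y)\le b\}.$$
Define $F(t,b)$ in the same way for $A+B$. These functions are convex in $t$ and nondecreasing in $b$. A *split* is a pair $\beta=(\beta_A,\beta_B)\in\{0,\dots,W\}^2$. Put
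$$|\beta|=\beta_A+\beta_B,\qquad \Phi_\beta(t)=F_A(t,\beta_A)+F_B(t,\beta_B)\le F(t,|\beta|).$$
Evaluating $\Phi_\beta(t)$ produces a *tangent record* $y\in A+B$, which satisfies $w(y)\le|\beta|$, $y\le\Phi_\beta$ everywhere, and $y(t)=\Phi_\beta(t)$.

Store each list in a balanced tree ordered by weight. At each node, keep an extreme-point structure [11] for the points $(y(0),y',w(y))$ below it. This takes time $\tilde O(|A|+|B|)$. For $\mu\ge0$, we can then maximize $F_X(t,b)-\mu b$ over any interval of budgets in time $\tilde O(1)$. Indeed, it suffices to compare the left endpoint with the best record whose weight lies in the interval.

For $t\in[-1,2]$, the function $\lfloor F_X(t,\cdot)\rfloor$ is constant on each of $O(H)$ budget intervals, and binary search finds them in time $\tilde O(H)$. We call $\lfloor F_A(t,\beta_A)\rfloor+\lfloor F_B(t,\beta_B)\rfloor$ the *level* of $\beta$ at $t$.

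Let $T$ be $H^{(3-\rho)/2}q^{1/4}$ rounded down to a power of two, so $1\le T\le Hq$. Let $\mathcal M$ consist of the multipliers $2^a(1+i/q)$, with integers $a$ and $0\le i<q$, that lie between two powers of two $\mu_{\min}$ and $\mu_{\max}$. Here $\mu_{\min}$ is the largest one not exceeding $1/(2qW)$, and $\mu_{\max}$ is a constant chosen later. Thus $|\mathcal M|=\tilde O(q)$.

The following three steps collect a list $Y_0\subseteq A+B$.

**Step 1 (fixed abscissas).** For each $t\in\{0,1/T,\dots,1\}$, each $\mu\in\mathcal M$ and each level $e$, maximize $\Phi_\beta(t)-\mu|\beta|$ over the splits of level $e$ at $t$. Add the tangent record to $Y_0$.

For fixed $t$ and $\mu$, we first optimize within each budget interval of $A$ and of $B$. One convolution of length $O(H)$ then handles all levels. Step 1 takes time $\tilde O(TqH^\rho)$.

**Step 2 (locating contact points).** Enumerate the triples $(k,\ell,\lambda)$ in which

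- $k\in[0,H]$ is a multiple of $T/q$;
- $\ell\in[1/H,1]$ is a power of two;
- $\lambda$ is a line such that $\lambda(0)$ and $\ell\lambda'$ are integers, $|\lambda(0)|\le7H$, and $|\lambda'-k|\le25/\ell$.

There are $\tilde O(H^2q/T)$ triples. For each, we find $t_\lambda\in[0,1]$ such that, for every budget $b$,
$$F(\theta,b)\le\lambda(\theta)\text{ for some }\theta\in[0,1]\quad\Longrightarrow\quad F(t_\lambda,b)\le\lambda(t_\lambda)+2. \tag{2}$$

Given $t$ and $b$, we can find in time $\tilde O(H)$ a record $y$ with $w(y)\le b$ and $y(t)\ge F(t,b)-1$. To do so, try the smallest budget in each budget interval of $A$ and give the remainder to $B$.

To test a budget $b$, bisect $[0,1]$, computing such a record at each midpoint $t$. If $y(t)\le\lambda(t)+1$, accept $b$ with the point $t$. Otherwise $y>\lambda$ on one half of the current interval, and we discard that half. Since $y-\lambda$ has slope $O(H)$, after $O(\log 2H)$ unsuccessful rounds the last record exceeds $\lambda$ on the whole remaining interval. We then reject $b$, having shown that $F(\cdot,b)>\lambda$ on $[0,1]$.

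If $0$ is rejected, (2) is vacuous and we take $t_\lambda=0$. Otherwise, binary search finds an accepted $b^*$ such that $b^*=2W$ or $b^*+1$ is rejected. Let $t_\lambda$ be its point. Any $b$ that meets the hypothesis of (2) has $F(\cdot,b)\le F(\cdot,b^*)$, which proves (2). The time per triple is $\tilde O(H)$.

**Step 3 (fixed slopes).** For each triple, consider the $O(1)$ dyadic intervals $I\subseteq[0,1]$ of length $\ell$ within distance $4\ell$ of $t_\lambda$. Let $I^+$ be the interval with the same center and length $3\ell$. Call a split *admitted* if its level is within $60$ of $\lambda$ at the center and both ends of $I^+$. Skip $I$ if no split is admitted.

For an admitted split, convexity gives $-182\le\Phi_\beta-\lambda\le62$ on $I^+$. A tangent at a point of $I$ stays below $\lambda+62$ for a distance $\ell$ on both sides of that point. Hence
$$|y-\lambda|=O(1)\text{ on }I\quad\text{for every record }y\text{ tangent to an admitted }\Phi_\beta\text{ at a point of }I. \tag{3}$$
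Define
$$h(t,\mu)=\max_{\beta\text{ admitted}}\{\Phi_\beta(t)-\mu|\beta|\},\qquad G(\mu)=\min_{t\in I}\{h(t,\mu)-kt\}.$$

Cut the budgets of each list $X$ wherever $\lfloor F_X\rfloor$ changes at one of the three test points. The sum of the three floors strictly increases from one piece to the next. So each of the $O(H)$ pieces for $A$ is admitted together with only $O(1)$ pieces for $B$. We can therefore evaluate $h(t,\mu)$, with a split and a tangent record, in time $\tilde O(H)$.

For $\mu\in\mathcal M$, compute $G(\mu)$ by bisection on $t$, comparing the tangent slope with $k$. The breakpoints of $h(\cdot,\mu)$ are rationals with $\tilde O(1)$ bits, so $\tilde O(1)$ evaluations suffice. We obtain either one tangent record that certifies a minimum at an end of $I$, or two that certify a minimum at a breakpoint. In the second case we mix them so that the mean slope is $k$.

Let $\bar y_\mu$ be the mean line and $\omega_\mu$ the mean of $|\beta|$, and put $x_\mu=\min_{t\in I}\{\bar y_\mu(t)-kt\}$. Then
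$$x_\mu-\mu\omega_\mu=G(\mu),\qquad x_\mu-\nu\omega_\mu\le G(\nu)\quad\text{for all }\nu\in\mathcal M. \tag{4}$$
Applying (4) in both directions shows that $\omega_\mu$ and $x_\mu$ are nonincreasing in $\mu$. By (3), all $x_\mu$ lie in an interval of length $O(1)$.

We carry out this computation for only $\tilde O(\sqrt q)$ multipliers. We sample every $\lceil\sqrt q\rceil$-th multiplier, starting with the smallest. For each multiple of $1/\sqrt q$ in the range of $x_\mu$, we also find by binary search the first multiplier at which $x_\mu$ falls below it. The records of all sampled mixtures are added to $Y_0$.

For $\mu\in\mathcal M$, let $\nu\le\mu$ be the largest sampled multiplier. Then $\mu/\nu-1=O(1/\sqrt q)$ and $0\le x_\nu-x_\mu\le1/\sqrt q$. By (4), $\nu(\omega_\nu-\omega_\mu)\le x_\nu-x_\mu$, and so
$$G(\mu)-(x_\nu-\mu\omega_\nu)\le(\mu/\nu-1)(x_\nu-x_\mu)=O(1/q). \tag{5}$$
Steps 2 and 3 take time $\tilde O(H^3q^{3/2}/T)$ in total.

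**Lemma 3.** *There is an absolute constant $C\ge2$, independent of $\mu_{\max}$, with the following property. Let $z\in A+B$, $\theta\in[0,1]$, $\mu\in\mathcal M$ and $b=w(z)+\lfloor2/\mu\rfloor$. If $F(\theta,b)\le z(\theta)+3$, then some $y\in Y_0$ satisfies*
$$|y(\theta)-z(\theta)|\le C,\qquad y(\theta)-\mu w(y)\ge z(\theta)-\mu w(z)-C/q .$$

**Proof.** The function $D=F(\cdot,b)-z$ is convex, nonnegative and $H$-Lipschitz, and $D(\theta)\le3$. Let $\ell\le1$ be the largest power of two such that $D\le20$ on $\Omega=[\theta-2\ell,\theta+2\ell]$. Then $\ell\ge1/H$. Let $I\subseteq[0,1]$ be a dyadic interval of length $\ell$ containing $\theta$, so that $I^+\subseteq\Omega$. Let $k$ be $z'$ rounded down to a multiple of $T/q$.

*Choice of $\lambda$.* If $\ell<1$, then $D$ exceeds $20$ at $\theta+4\ell$ or at $\theta-4\ell$. In the first case, or if $\ell=1$, choose an integer $\ell\lambda'$ with $\ell(\lambda'-z')\in[2,3]$. Otherwise choose it with $\ell(\lambda'-z')\in[-3,-2]$. Put $\lambda(0)=\lceil F(\theta,b)-\lambda'\theta\rceil$. Then $|\lambda(0)|\le7H$, and
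$$F(\theta,b)\le\lambda(\theta)<z(\theta)+4,\qquad |\lambda-z|\le10\text{ on }\Omega .$$

If $\ell<1$, then $F(\cdot,b)-\lambda$ exceeds $20-4-12=4$ at one of the points $\theta\pm4\ell$, and exceeds $8-4=4$ at the other. By convexity it exceeds $4$ beyond them as well. Thus any point $t_\lambda$ satisfying (2) has $|t_\lambda-\theta|<4\ell$. This also holds trivially if $\ell=1$. It follows that Step 3 processes $(k,\ell,\lambda)$ with the interval $I$, provided that
$$|k-z'|\le22/\ell. \tag{6}$$

Let $\beta$ be the split given by the weights of the two summands of $z$. It is admitted, because $z\le\Phi_\beta\le z+20$ on $\Omega$. We show that either Step 1 supplies the required record, or (6) holds and
$$G(\mu)\ge z(\theta)-\mu w(z)-k\theta-1/q. \tag{7}$$

*Case $\ell<1/T$.* Here $|k-z'|\le T/q$ gives (6). The function $z(t)-kt$ varies by at most $1/q$ on $I$, and $\beta$ is admitted. This gives (7).

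*Case $\ell\ge1/T$.* Choose consecutive multiples $t_0,t_1$ of $1/T$ with $\theta\in[t_0,t_1]\subseteq I$. For $i=0,1$, let $\beta^i$ and $y_i$ be the split and record found in Step 1 for $t_i$, $\mu$ and the level of $\beta$ at $t_i$. Then
$$|y_i(t_i)-\Phi_\beta(t_i)|<2,\qquad y_i(t_i)-\mu|\beta^i|\ge\Phi_\beta(t_i)-\mu w(z)\ge z(t_i)-\mu w(z). \tag{8}$$
These inequalities imply $|\beta^i|\le b$. Therefore $y_i\le\Phi_{\beta^i}\le z+20$ on $\Omega$, while $y_i(t_i)>z(t_i)-2$. Since $t_i$ is at distance at least $\ell$ from both ends of $\Omega$, we get $|y_i'-z'|\le22/\ell$. Consequently $y_i\ge z-46$ on $I^+$, and both splits $\beta^i$ are admitted.

If $y_i(\theta)-\mu|\beta^i|\ge z(\theta)-\mu w(z)-1/q$ for some $i$, then $y_i$ is the required record. Otherwise (8) gives $y_0'<z'-T/q$ and $y_1'>z'+T/q$. Hence $y_0'<k\le z'<y_1'$, which proves (6).

To prove (7), bound $h(t,\mu)-kt$ from below in three ranges. On $[t_0,t_1]$ use $z$, noting that $z(t)-kt$ varies there by at most $1/q$. For $t<t_0$ use $y_0$ and (8), since $y_0(t)-kt$ is decreasing. For $t>t_1$ use $y_1$ and (8), since $y_1(t)-kt$ is increasing.

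*Conclusion.* By (5) and (7), a sampled mixture satisfies
$$\bar y_\nu(\theta)-\mu\omega_\nu\ge z(\theta)-\mu w(z)-O(1/q).$$
At least one of its records satisfies the same inequality with its own line and weight. By (3), that record is within $O(1)$ of $z$ at $\theta$. ∎

**Lemma 4.** *An $(O(1),O(1/q))$-cover $Y\subseteq A+B$ that contains the zero record and has size $\tilde O(H^\sigma q^{5/4})$ can be computed in time $\tilde O(|A|+|B|+H^\sigma q^{5/4})$.*

**Proof.** Fix $\mu_{\max}>2C$. Run Steps 1–3 twice. The first run uses the given lists. The second multiplies all lines, and $H$, by a constant power of two that is at least $C$. Let $Y$ contain the zero record and both outputs, in the original scale. The time and size bounds follow from the choice of $T$.

The second run has the following consequence. For all $\theta\in[0,1]$ and $b$, some $y\in Y$ has
$$w(y)\le b,\qquad y(\theta)\ge F(\theta,b)-1. \tag{9}$$
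To see this, apply Lemma 3 in that run with $\mu_{\max}$ and a record $z$ attaining $F(\theta,b)$. The hypothesis holds because $\lfloor2/\mu_{\max}\rfloor=0$. The conclusion gives $\mu_{\max}(w(y)-w(z))\le2C$, so $w(y)\le w(z)$ by integrality. Undoing the scaling gives (9).

Now fix $z\in A+B$ and $\theta\in[0,1]$. For each $\mu\in\mathcal M$ there is a pair $(y,x)$ with $y\in Y$, $x\le y(\theta)$, $|x-z(\theta)|\le C$ and
$$\mu\bigl(w(y)-w(z)\bigr)\le x-z(\theta)+C/q. \tag{10}$$
If the hypothesis of Lemma 3 holds, use that lemma with $x=y(\theta)$. If it fails, use (9) with $b=w(z)+\lfloor2/\mu\rfloor$ and $x=z(\theta)+2$.

The same finite set of pairs satisfies (10) for every real $\mu\ge0$, with $O(1/q)$ in place of $C/q$:

- Between two multipliers, multiply the inequality for the smaller one by a factor of at most $1+1/q$.
- Below $\mu_{\min}$, the left side changes by at most $2W\mu_{\min}\le1/q$.
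- Above $\mu_{\max}$, use the pair for $\mu_{\max}$, which has $w(y)\le w(z)$.

By linear programming duality, over distributions on these pairs,
$$\max\{\mathbb E\,x:\mathbb E\,w(y)\le w(z)\}=\min_{\mu\ge0}\max_{(y,x)}\{x-\mu(w(y)-w(z))\}\ge z(\theta)-O(1/q).$$
This is the cover property. ∎

### 3.3. A single segment

Fix a segment with $n_l$ products. Let $w^*(\theta)$ be the least weight of an assortment with $g_S(\theta)\ge1$. Let $\Theta$ be a geometric progression of $\tilde O(1/\varepsilon)$ positive numbers with ratio $1+\varepsilon$.

**Lemma 5.** *A randomized algorithm computes budgets $b(\theta)\in[0,\infty]$ for all $\theta\in\Theta$ in time $\tilde O(n_lm+\varepsilon^{-\sigma})$, with the following properties.*

*(i) For any one $\theta$ with $b(\theta)<\infty$, an assortment with $w(S)\le b(\theta)$ and $g_S(\theta)\ge1-\varepsilon$ can be recovered within the same time bound.*

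*(ii) For each $\theta$ with $w^*(\theta)\le c$, we have $b(\theta)\le w^*(\theta)$ with probability at least $1-\varepsilon/n^2$.*

**Proof.** Put $g_i(\theta)=\max\{0,\max_jg_{ij}(\theta)\}$. Let $\xi$ be a power of two equal to $\varepsilon$ divided by a sufficiently large polylogarithmic factor.

*Normalization.* Try every power of two $d\in[1/2,c]$, aiming at the targets with $d<w^*(\theta)\le2d$. Call product $i$ *light* if $w_i\le d$, and *heavy* otherwise. Let $P(\theta)$ be the fractional knapsack value of the light products, with profits $g_i(\theta)$ and capacity $2d$.

If $w^*(\theta)>d$, every set of weight at most $d$ has profit below $1$. The fractional value at capacity $d$ is then below $2$, so $P(\theta)<4$. Since $P$ is nondecreasing, binary search finds the largest $\theta_d\in\Theta$ with $P(\theta_d)\le4$. We skip $d$ if there is none. Define the *size* of a light product as $s_i=g_i(\theta_d)$. Then
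$$\text{light products of total weight at most }2d\text{ have total size at most }4. \tag{11}$$

The points of $\Theta$ below $\theta_d$ are covered by $O(\log(2/\varepsilon))$ intervals of the form $[\theta_d-2\delta,\theta_d-\delta]$. Treat each interval separately and rescale it to $[0,1]$, so that $\theta_d$ becomes $2$. Discard the offers whose lines are negative at $1$. A remaining line of a light product $i$ is nonnegative at $1$ and at most $s_i$ at $2$, so it is $s_i$-bounded. The point $\theta_d$ is one further case, in which we use constant lines.

For the analysis, fix a target $\theta$ in the current interval with $d<w^*(\theta)\le2d$, and an assortment $S$ attaining $w^*(\theta)$. We may assume that each offer $(i,j)\in S$ has $g_{ij}(\theta)=g_i(\theta)>0$.

Call a light product *small* if $s_i\le\xi$, and *medium* otherwise. For each target in the interval we build three tables, one for each kind of product. For every multiple $x$ of $\xi$ in $[0,1]$, a table gives a weight that suffices to reach the value $x$. Its entry at $x=0$ is zero.

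*Heavy products.* The assortment $S$ has at most one heavy product. The table holds the lightest heavy offer with value at least $x$. The search tree of Section 3.2 gives all these tables in time $\tilde O(n_lm+\xi^{-2})$.

*Small products.* Discard those with $s_i\le\xi/n$, losing at most $\xi$. Group the others by the power of two $a$ with $s_i/w_i\in(a/2,a]$. There are $\tilde O(1)$ groups, and within a group the lines $g_{ij}/(aw_i)$ are $1$-bounded.

We use hierarchical rounding, as in Brady's approximate Radon transform [3]. Build a balanced tree on the targets. Each linear piece of $g_i/(aw_i)$ applies to a run of consecutive targets. Assign its line, with weight $w_i$, to the $\tilde O(1)$ nodes that partition this run. Then work down from the root. At each node, round every line down to a multiple of $\xi$ at the node's first and last targets. Merge equal lines by adding their weights, and pass the result to both children.

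A node whose targets span a length $\ell$ retains $\tilde O(\xi^{-1}(1+\ell/\xi))$ lines. The total time is therefore $\tilde O(n_lm+\xi^{-2})$. Each leaf receives a fractional knapsack instance with $\tilde O(1/\xi)$ distinct profit-to-weight ratios. In it, the profit of product $i$ is underestimated by at most $\tilde O(\xi)s_i$.

The table holds the least fractional weight that reaches $x$ in this instance, and it is convex in $x$. By (11), the small part of $S$ loses $\tilde O(\xi)$. Conversely, the greedy algorithm with the true profits realizes a table entry integrally, with no more weight and with value at least $x-\xi$.

*Medium products.* Round slopes and intercepts down to multiples of $\xi/2^{\lceil\log_2n\rceil}$, losing at most $2\xi$ in total. Divide the products into classes $s_i\in(s/2,s]$, where $s\in[2\xi,4]$ is a power of two. By (11), $S$ has at most $8/s$ products in such a class.

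We apply Bringmann's two-level color coding [4]. Let $\tau=\Theta(\log(2n/\varepsilon))$ be a power of two with a sufficiently large constant factor. Distribute the class uniformly at random among $8/s$ buckets. For each bucket, make $\tau$ independent random partitions into $\tau^2$ cells.

A bucket receives more than $\tau$ products of $S$ with probability $2^{-\Omega(\tau)}$. If it receives at most $\tau$, each partition puts them in distinct cells with probability at least $1/2$. By a union bound, with probability at least $1-\varepsilon/n^2$, every bucket of every class has such a separating partition.

The list of a cell contains the zero record and one record for each offer of its products. We combine the lists in four stages:

1. For each partition, merge its cells along a complete binary tree.
2. For each bucket, take the union of its $\tau$ resulting lists.
3. For each class, merge its buckets along a complete binary tree.
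4. Merge the classes one after another.

Every merge joins disjoint sets of products. So every record represents an assortment, which can be recovered through pointers, and its line underestimates that of the assortment on $[0,1]$.

Give a cell the bound $r=s$, double the bound at each merge in stages 1 and 3, and keep it at a union. For stage 4, use a common power of two $r=\tilde O(1)$ that is at least the sum of the class bounds. The records at a node are then $r$-bounded, and $r$ sums to $\tilde O(1)$ over all merges.

Perform each merge by Lemma 4, measuring values in units of $\xi$, with
$$H=r/\xi,\qquad q=\max\{1,1/r\}.$$
In the original units, the output is an $(O(\xi),O(\xi r))$-cover. For $r\le1$ we have
$$H^\sigma q^{5/4}=r^{\sigma-5/4}\xi^{-\sigma}\le r\xi^{-\sigma},$$
because $\sigma\ge9/4$. For $r>1$ this quantity is $\tilde O(r\xi^{-\sigma})$. Each output is read by at most one later merge, so all merges together take time $\tilde O(n_lm+\xi^{-\sigma})$.

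Now fix a separating partition in each bucket. The medium part of $S$ is a sum of one record from each of the corresponding cells. Move up the trees one height at a time, applying Lemma 2 to all merges at that height together. The total weight never increases. There are $\tilde O(1)$ heights, and each loses $\tilde O(\xi)$ in value at $\theta$. The final list thus has a record that is no heavier than the medium part of $S$ and falls short of its value by at most $\tilde O(\xi)$. The table holds the lightest final record with value at least $x$, found with the search tree.

*Combining the tables.* For each target, minimize the sum of three entries, one from each table, whose values total at least $1-\varepsilon/2$. Since the table of small products is convex, its convolution with the heavy table takes time $\tilde O(1/\xi)$ by matrix searching [1]. A scan against the medium table completes the minimization. All targets together take time $\tilde O(\xi^{-2})$.

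Let $b(\theta)$ be the least result over all $d$. The recovered assortment has value at least $1-\varepsilon/2-\xi$, which proves (i). If the color coding succeeds, the three parts of $S$ give entries of total weight at most $w(S)$ and total value at least $1-\tilde O(\xi)\ge1-\varepsilon/2$. This proves (ii). ∎

### 3.4. Allocating the capacity

**Theorem 2.** *Let $\rho\in[3/2,2]$ be a convolution exponent and let $0<\varepsilon<1/2$. There is a randomized algorithm for the CAPOP under the MNLD model with running time*
$$\tilde O\bigl(nm+L\,\varepsilon^{-(3+\rho)/2}\bigr).$$
*It always returns a feasible assortment. With probability at least $1-\varepsilon/n$, the revenue is at least $(1-\varepsilon)\mathrm{OPT}$. For $\rho=1.834$, the running time is $\tilde O(nm+L\varepsilon^{-2.417})$.*

**Proof.** Let $r_0$ be the largest expected revenue of a single offer. Every single offer is feasible and $R$ is subadditive, so $r_0\le\mathrm{OPT}\le nr_0$. Take the revenue targets $\pi=(1+\varepsilon)^a\varepsilon r_0/L$, for integers $a\ge0$, up to $nr_0$. Apply Lemma 5 to each segment $l$ with the values $\theta=\alpha^l/\pi$. This takes time $\tilde O(nm+L\varepsilon^{-\sigma})$. Each segment now has $\tilde O(1/\varepsilon)$ options $(b(\theta),\pi)$, to which we add $(0,0)$.

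Let $S^*$ be optimal. The segments with $\alpha^lR(S_l^*)<\varepsilon r_0/L$ contribute at most $\varepsilon\,\mathrm{OPT}$ in total. For each other segment, round its contribution down to a target $\pi$. Lemma 1 gives $w^*(\alpha^l/\pi)\le w(S_l^*)$. By Lemma 5(ii) and $L\le n$, the following holds with probability at least $1-\varepsilon/n$: there is a choice of one option per segment with total budget at most $c$ and total target at least $(1-2\varepsilon)\mathrm{OPT}$.

We combine the option lists along a balanced binary tree, as is standard for knapsack problems [5]. At each node, form all pairwise sums with budget at most $c$. Keep $(0,0)$ and the lightest sum in each target class of ratio $1+\varepsilon/\lceil\log_22L\rceil$. All lists have length $\tilde O(1/\varepsilon)$, so this takes time $\tilde O(L\varepsilon^{-2})$. It loses a factor of $1-O(\varepsilon)$.

Take the best option at the root and recover its assortments by Lemma 5(i). Their total weight is at most $c$. By Lemma 1, each earns at least $1-\varepsilon$ times its target. Dividing $\varepsilon$ by a constant completes the proof. ∎

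## 4. Concluding remarks

Theorems 1 and 2 show that an exponent below $5/2$ implies truly subquadratic convolution, and that any convolution exponent below $2$ yields one. They do not determine the best exponent. We attain $2.417$, while an exponent below $2.2925$ would solve the negative-triple problem faster than Liu's bound. We also leave open whether the color coding can be removed and whether the factor $L$ can be reduced. The improvement is asymptotic and concerns approximation with general weights; we do not improve the exact algorithm of [8] for identical weights.
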